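# How Rarely Can Local SGD Communicate and Still Find the Maximum-Margin Classifier?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that train a logistic classifier on heterogeneous, linearly separable data using Local SGD with a constant stepsize and communication times $\tau_1<\tau_2<\cdots$. Centralized gradient descent converges in direction to the maximum-margin classifier. For Local SGD, this was known only when the stepsize is inversely proportional to the number of local steps. We bound the direction error by an explicit function of the communication schedule, for every stepsize. We deduce that the maximum-margin direction is reached on every separable dataset if and only if $\log\tau_{r+1}/\log\tau_r\to1$. With $T$ iterations and $R$ rounds, the best worst-case direction error is of order $1/\sqrt{\min\{R,\log T\}}$, and geometrically increasing local steps attain it. Finally, with full local gradients, $\Theta(\log\log T)$ rounds are necessary and sufficient to match the centralized $O(1/T)$ training loss, and local steps provably outperform synchronous gradient descent with any constant stepsize.

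## 1. Introduction

When many models fit the training data, the optimization algorithm decides which one is learned. The basic example is logistic regression on separable data. The loss has no minimizer, and the iterates of gradient descent (GD) diverge in norm. Their direction, however, converges to the maximum-margin classifier [1]. This property is called the *implicit bias* of GD.

When the data are spread over several agents, a standard replacement for GD is Local SGD [2, 3]. Each agent takes several steps on its own data between consecutive averaging rounds. During a long round, it moves toward a classifier suited to its own samples. Saving communication may therefore change the classifier that is learned, even if the training loss tends to zero. This paper determines exactly which communication schedules preserve the implicit bias.

### 1.1. Related Work

In the centralized setting, convergence to the maximum-margin direction was proved for GD in [1, 4], for SGD with a small constant stepsize in [5], and for GD with any constant stepsize in [6].

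The closest result for Local SGD is due to Zhu, Vardhan and Mazumdar [7]. They prove convergence in direction with a fixed number $H$ of local steps and stepsize $O(1/H)$. To allow a stepsize independent of $H$, they regularize the local problems, solve them exactly, and modify the algorithm. In continual learning, cyclic GD with small steps finds the joint maximum-margin classifier [8], whereas solving each task exactly gives a projection method that need not [9]. Decentralized GD on separable data is studied in [10].

Crawshaw, Woodworth and Liu [11, 12] study the training loss of Local GD. For any stepsize $\eta$ and margin $\gamma$, they obtain loss $O(1/(\gamma^2\eta HR))$ after an initial phase whose number of rounds is at least linear in $H$ [12]. Their tuned bound is $\widetilde O(n/(\gamma^5R^2))$. They leave two questions open: what is the implicit bias of Local GD when $\eta$ or $H$ is large, and can local steps give any benefit over $H=1$? For $H=1$, a large constant stepsize reaches loss $\epsilon$ in $\widetilde O(\epsilon^{-1/2})$ steps [13], a bound recently improved to a data-dependent power of $\log(1/\epsilon)$ [14].

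Our approach comes from Qin, Etesami and Uribe [15]. They treat the round lengths as a free sequence, bound the error by an explicit function of that sequence, and then design the schedule from the bound (see also [16]). Their subject is linear speedup. We apply their idea to the selection of a solution when no minimizer exists.

### 1.2. Contributions and Organization

- We bound the direction error for every schedule and every constant stepsize. The bound is pathwise and dimension-free. It needs no nondegeneracy assumption, and it allows minibatches and gossip averaging.
- We give a necessary and sufficient condition on the schedule for convergence to the maximum-margin direction. This answers the first question of [12] for every fixed stepsize.
- We find the optimal trade-off among iterations, rounds and direction error. Increasing local steps attain it, and fixed local steps do not.
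- We shorten the initial phase in [12] from order $H$ to order $\log\log H$ rounds, which is optimal. We also answer the second question of [12] affirmatively.

Section 2 formulates the problem, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2. Problem Formulation

Agent $i\in[n]$ holds samples $z_{i1},\dots,z_{im}\in\mathbb R^d$, each a feature vector multiplied by its label in $\{\pm1\}$. Let $\mathcal Z$ be the collection of all samples. The agents minimize

$$f(x)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\ell(\langle x,z_{ij}\rangle),\qquad \ell(s)=\log(1+e^{-s}).$$

We write $g(s)=-\ell'(s)=1/(1+e^s)$. No similarity between the local datasets is assumed.

**Assumption 1.** Every $z\in\mathcal Z$ has $\|z\|\le1$, and some $x$ satisfies $\langle x,z\rangle>0$ for all $z\in\mathcal Z$.

**Definition 1.** The maximum-margin classifier and the margin are

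$$x^*=\arg\min\{\|x\|:\langle x,z\rangle\ge1\ \ \forall z\in\mathcal Z\},\qquad \gamma=1/\|x^*\|\le 1 .$$

### 2.1. Local Stochastic Gradient Descent

Let $0=\tau_0<\tau_1<\dots<\tau_R=T$ be the communication times, and let $H_r=\tau_r-\tau_{r-1}$. Communication uses a doubly stochastic matrix $M$ with $\sigma=\|M-\frac1n\mathbf 1\mathbf 1^\top\|_2<1$. The usual *exact averaging* is the case $\sigma=0$.

> **Algorithm 1: Local SGD.** Fix $\eta>0$ and set $x_i^{(0)}=y_i^{(0)}=x^{(0)}$. For $t=0,\dots,T-1$, each agent $i$ does the following.
>
> 1. Choose a probability vector $p_i^{(t)}\in\mathbb R^m$ of minibatch weights.
> 2. Set $y_i^{(t+1)}=x_i^{(t)}+\eta\sum_jp_{ij}^{(t)}g(\langle x_i^{(t)},z_{ij}\rangle)z_{ij}$.
> 3. If $t+1$ is a communication time, set $x_i^{(t+1)}=\sum_kM_{ik}y_k^{(t+1)}$. Otherwise set $x_i^{(t+1)}=y_i^{(t+1)}$.

We only require that no sample be ignored for long.

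**Assumption 2.** There is an integer $W\ge1$ such that $\sum_tp_{ij}^{(t)}\ge1/m$ for all $i,j$, whenever the sum runs over $W$ consecutive iterations in $[0,T)$.

Full local gradients ($p_{ij}^{(t)}=1/m$) give $W=1$. Repeated passes over the local data, in arbitrary orders, give $W=2m$. For independent uniform minibatches of size at most $m$, a union bound gives $W=\lceil m\log(nmT^3)\rceil$ with probability at least $1-T^{-2}$.

**Definition 2.** The logarithmic time and the logarithmic length of round $r$ are

$$c_r=\log(1+\eta\tau_r),\qquad \delta_r=c_r-c_{r-1}=\log\Big(1+\frac{H_r}{\sum_{j<r}H_j+1/\eta}\Big).$$

## 3. Convergence Results for Local SGD

Let $\bar x^{(t)}=\frac1n\sum_ix_i^{(t)}$, and define the direction error

$$\mathcal E_t=\left\|\frac{\bar x^{(t)}}{\|\bar x^{(t)}\|}-\frac{x^*}{\|x^*\|}\right\|,$$

with $\mathcal E_t=2$ if $\bar x^{(t)}=0$. We also set

$$\chi=\frac n{1-\sigma^2},\qquad B=nW(\eta+2m),\qquad \Lambda=1+\eta+2\|x^{(0)}\|+2\log(2B).$$

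Asymptotic notation treats $n,m,W,\sigma,\gamma,\eta$ and $\|x^{(0)}\|$ as constants unless stated otherwise.

### 3.1. Convergence Result for the Direction

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\eta>0$ and every schedule with $c_R\ge1$,*

$$\mathcal E_T^2\le\frac{5\Lambda}{c_R}+\frac{80\chi}{\gamma^2c_R}+\frac{20\chi}{\gamma^2c_R^2}\sum_{r=1}^R\delta_r^2. \tag{1}$$

Since $c_R=\log(1+\eta T)$, only the last term depends on the communication pattern. The next theorem gives the corresponding lower bounds.

**Theorem 2.** *Consider two agents with exact averaging, $x^{(0)}=0$, and one sample each:*

$$z_1=(1,0)/\sqrt2,\qquad z_2=(1,\varepsilon)/\sqrt2,\qquad 0<\varepsilon\le1 .$$

*Then $\gamma=1/\sqrt2$, and the following hold for every $\eta>0$ and every schedule with $c_R\ge1$.*

*(a) If $\varepsilon=1$, then $\displaystyle \mathcal E_T\ge\frac{\max_{r\le R}\delta_r-\eta-2}{6(c_R+\eta)}$.*

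*(b) If $\varepsilon^{-2}=\min\{R,c_R+\eta\}$, then $\displaystyle \mathcal E_T\ge\frac{e^{-\eta}}{17\sqrt{\min\{R,c_R+\eta\}}}$.*

For schedules that run forever, the two sides meet in an exact criterion.

**Corollary 1.** *Fix $\eta>0$ and an infinite schedule. If*

$$\lim_{r\to\infty}\frac{\log\tau_{r+1}}{\log\tau_r}=1, \tag{2}$$

*then $\mathcal E_{\tau_r}\to0$ under Assumptions 1 and 2, for every $x^{(0)}$ and $M$. With independent uniform sampling, this holds almost surely. If (2) fails, then $\mathcal E_{\tau_r}\not\to0$ on a nonempty open set of planar datasets with $n=2$ and $m=1$, under exact averaging from $x^{(0)}=0$.*

**Remark 1.** Condition (2) says that the increments of $\log\log\tau_r$ tend to zero, however slowly. The number of rounds up to time $T$ must therefore be $\omega(\log\log T)$, and it can exceed $\log\log T$ by an arbitrarily slowly growing factor. Constant, polynomial and exponential $H_r$ all satisfy (2), while $H_r=2^{2^r}$ does not.

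We next compare two strategies for a given horizon $T$.

**Example 1 (fixed local steps).** Let $H_r=H$. Then $\delta_1=\log(1+\eta H)$ and $\delta_r\le1/(r-1)$ for $r\ge2$. Theorem 1 gives

$$\mathcal E_T=O\Big(\frac{\log H}{\log T}+\frac1{\sqrt{\log T}}\Big),$$

and Theorem 2 shows that this order is attained. Hence the worst-case error vanishes if and only if $R=T^{1-o(1)}$. The accelerated regime of [12] takes $\eta H=\widetilde\Theta(R)$. With $\eta$ fixed, Theorem 2(a) gives $\liminf\mathcal E_T\ge1/12$ in that regime, so the maximum-margin bias is lost.

**Example 2 (increasing local steps).** Let $c=\log(1+\eta T)$ and $\tau_r=\lceil(e^{rc/R}-1)/\eta\rceil$, deleting repeated times. Since $rc/R\le\log(1+\eta\tau_r)\le rc/R+\eta$, every round has logarithmic length at most $c/R+\eta$. Thus $\sum_r\delta_r^2\le c^2/R+\eta c$, and

$$\mathcal E_T=O\Big(\frac1{\sqrt R}+\frac1{\sqrt{\log T}}\Big).$$

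By Theorem 2(b), no schedule with at most $R$ rounds has a smaller worst-case order. In particular, $\Theta(\log T)$ rounds are necessary and sufficient to match the worst-case error of communicating at every iteration.

**Remark 2.** These rates are uniform over datasets with a given margin. The instance in Theorem 2(b) depends on the horizon, so there is no conflict with the $O(1/\log T)$ rates of [1, 7], whose constants depend on the dataset.

### 3.2. Convergence Result for the Training Loss

Here we consider *Local GD*, meaning Algorithm 1 with full local gradients, exact averaging and $x^{(0)}=0$. Define

$$h=\max\{H_1,\dots,H_R,\gamma m/\eta\},\qquad K=T/h,\qquad \Gamma=8+\eta+2\log(2BK).$$

For fixed local steps $H\ge\gamma m/\eta$, we simply have $K=R$.

**Theorem 3.** *Let Assumption 1 hold, let $\eta>0$, and suppose $K\ge1$. Local GD satisfies the following.*

*(a) If $K\ge130\,n\gamma^{-2}\log(3/\gamma)$, then $\displaystyle f(\bar x^{(T)})\le3\max\Big\{\frac1{(\eta T)^{2/3}},\frac{e^{\Gamma/\gamma}}{\eta T}\Big\}$.*

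*(b) If $K\ge520\,n\gamma^{-3}\big(\Gamma+\log(1+c_R)\big)$, then $\displaystyle f(\bar x^{(T)})\le\frac{18}{\gamma^2\eta T}$.*

**Theorem 4.** *Consider Local GD with $n=2$.*

*(a) If $m=1$ and the two samples are orthonormal, then for every $\eta>0$ and every schedule,*

$$f(\bar x^{(T)})\ge\tfrac12e^{-\eta}(1+\eta T)^{-1+2^{-R}}.$$

*(b) For every $m$ there is a dataset with $\gamma=1/2$ on which, if all $H_r=1$ and $R\le m/4$, then $f(\bar x^{(T)})\ge(\log2)/(2m)$ for every $\eta>0$.*

**Remark 3.** By Theorem 3(b), $O(\log\log T)$ evenly spaced rounds give loss $O(1/T)$. By Theorem 4(a), this loss requires $R\ge\log_2\log T-O(1)$ under any schedule. The bound of [12] needs on the order of $\sqrt T$ rounds for the same conclusion.

**Remark 4.** By Theorem 3(a), any target loss is reached in $O(n\gamma^{-2}\log(3/\gamma))$ rounds if $H$ is large enough. This count depends on neither the target nor $m$. On the data of Theorem 4(b), 2000 rounds suffice, whereas $H=1$ needs more than $m/4$ rounds for every constant stepsize. So local steps help by an unbounded factor. Lower bounds that grow with the sample size were obtained for large-stepsize GD in [17]. Our comparison concerns constant stepsizes, as in [12]; GD with adaptive stepsizes can be faster [18].

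## 4. Conclusions

The effect of communication on the implicit bias of Local SGD is controlled by the logarithmic lengths of the rounds. This yields an exact criterion for reaching the maximum-margin direction, as well as an optimal increasing schedule. A small loss needs much less communication: the centralized loss rate takes $\Theta(\log\log T)$ rounds, while the centralized worst-case direction error takes $\Theta(\log T)$.

We do not claim that the dependence on $n$ and $\gamma$ is sharp. Also, (1) is informative only when $\eta$ is small compared with $\log T$, so stepsizes that grow polynomially with the horizon remain open. Partial participation and nonlinear models are further directions.

## Appendix A. Omitted Proofs

We use the elementary inequalities

$$\tfrac12e^{-\max\{s,0\}}\le g(s)\le\min\{1,e^{-s}\},\qquad g(s')\le e^{|s-s'|}g(s),\qquad \ell''\le g\le\ell, \tag{3}$$

together with $\ell(s)\le e^{-s}$ for all $s$, and $\ell(s)\le2g(s)$ for $s\ge0$. Define

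$$G_i^{(t)}=\sum_jp_{ij}^{(t)}g(\langle x_i^{(t)},z_{ij}\rangle),\qquad V_t=\frac1n\sum_i\|x_i^{(t)}-\bar x^{(t)}\|^2,$$

$$\Phi_t(u)=\frac1n\sum_i\|x_i^{(t)}-u\|^2,\qquad \hat\Phi_t(u)=\frac1n\sum_i\|y_i^{(t)}-u\|^2 .$$

Since $\|z\|\le1$ and $\langle z,x^*\rangle\ge1$ for every sample,

$$\|y_i^{(t+1)}-x_i^{(t)}\|\le\eta G_i^{(t)},\qquad \langle\bar x^{(t+1)}-\bar x^{(t)},x^*\rangle\ge\frac\eta n\sum_iG_i^{(t)}. \tag{4}$$

Communication preserves the average and multiplies the consensus error by at most $\sigma^2$. Thus $\Phi_t\le\hat\Phi_t$ for all $t$, and at every communication time $t$, including $t=0$,

$$\Phi_t(u)\le\hat\Phi_t(u)-(1-\sigma^2)V_t. \tag{5}$$

### A.1. Proof of Theorem 1

We compare the iterates with a multiple of $x^*$ that grows logarithmically in time, as in [1]. To accommodate any stepsize, we raise its margin by $\eta/2$, which is the split comparator of [13]. Let

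$$\mathcal C(c)=\{u:\langle u,z\rangle\ge c+\eta/2\ \ \forall z\in\mathcal Z\}.$$

We need two lemmas, proved in Section A.6. The second is the main new ingredient. It shows that a single sample with a small margin forces progress toward every point of $\mathcal C(c)$, however long the interval is.

**Lemma 1 (Descent Lemma).** *Let $c\in\mathbb R$, $u\in\mathcal C(c)$ and $0\le t_0<t_1\le T$. Put $\phi(G)=G(c+\log G)$ and $\rho=\eta(t_1-t_0)e^{-c}$. Then*

$$\hat\Phi_{t_1}(u)\le\Phi_{t_0}(u)-\frac2n\sum_{t=t_0}^{t_1-1}\sum_{i=1}^n\eta\,\phi(G_i^{(t)})\le\Phi_{t_0}(u)+\rho .$$

**Lemma 2 (Margin Deficit Lemma).** *In the setting of Lemma 1, let Assumption 2 hold and let $\rho\le1$. Suppose $s\ge0$ and some $z\in\mathcal Z$ satisfies $\langle x_i^{(t_0)},z\rangle\le s$ for all $i$. Then, for every $\lambda\ge1$,*

$$\hat\Phi_{t_1}(u)\le\Phi_{t_0}(u)-\frac{2\lambda}n\Big(c-s-2\lambda-\log\frac B\rho\Big)+\rho .$$

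**Proof of Theorem 1.** We first group the rounds into blocks. Close a block as soon as its total logarithmic length reaches 1, and attach any leftover rounds to the last block. This gives communication times $0=t_0<\dots<t_J=T$. Put $l_k=\log(1+\eta t_k)$ and $\Delta_k=l_k-l_{k-1}$. If $r(k)$ is the round that closed block $k$, then $1\le\Delta_k\le\delta_{r(k)}+2$. Therefore

$$\sum_k\Delta_k^2\le\sum_k\Delta_k\delta_{r(k)}+2c_R\le\sum_r\delta_r^2+4c_R. \tag{6}$$

Let $u_k=(l_k+\eta/2)x^*\in\mathcal C(l_k)$. Fix $k\ge1$, and write $t=t_{k-1}$, $\Delta=\Delta_k$ and $a=\gamma^2\langle\bar x^{(t)},x^*\rangle$. Since $u_k-u_{k-1}=\Delta x^*$,

$$\Phi_t(u_k)=\Phi_t(u_{k-1})+\frac{2\Delta}{\gamma^2}\Big(l_k+\frac\eta2-a\Big)-\frac{\Delta^2}{\gamma^2}. \tag{7}$$

By the optimality conditions in Definition 1, $x^*$ is a nonnegative combination of samples satisfying $\langle x^*,z\rangle=1$. Taking the inner product with $x^*$ shows that the coefficients sum to $\gamma^{-2}$. So $\gamma^2x^*$ is a convex combination of samples, and some $z\in\mathcal Z$ has $\langle\bar x^{(t)},z\rangle\le a$. For this sample and every $i$,

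$$\langle x_i^{(t)},z\rangle\le s:=a+\|x^{(0)}\|+\sqrt{nV_t}.$$

By (4), $a\ge\gamma^2\langle x^{(0)},x^*\rangle\ge-\|x^{(0)}\|$, so $s\ge0$.

Apply Lemma 2 to this block with $c=l_k$, $u=u_k$ and $\lambda=n\Delta/\gamma^2\ge1$. Here $\rho=1-e^{-\Delta}\in[1/2,1]$. When the result is combined with (7), the terms in $l_k-a$ cancel. Using (5) as well, we obtain

$$\begin{aligned}\hat\Phi_{t_k}(u_k)-\hat\Phi_t(u_{k-1})&\le\frac{2\Delta}{\gamma^2}\Big(\frac\eta2+\|x^{(0)}\|+\sqrt{nV_t}+\frac{2n\Delta}{\gamma^2}+\log(2B)\Big)+1-(1-\sigma^2)V_t\\&\le\frac{\Lambda\Delta}{\gamma^2}+\frac{5\chi\Delta^2}{\gamma^4}.\end{aligned}$$

The last step uses $1\le\Delta/\gamma^2$ and $2\Delta\gamma^{-2}\sqrt{nV_t}-(1-\sigma^2)V_t\le\chi\Delta^2/\gamma^4$.

We have $\hat\Phi_0(u_0)\le\Lambda^2/(4\gamma^2)$. Summing over $k$ and using (6) gives

$$\|\bar x^{(T)}-u_J\|^2\le\hat\Phi_T(u_J)\le\frac{\Lambda^2}{4\gamma^2}+\frac{\Lambda c_R}{\gamma^2}+\frac{5\chi}{\gamma^4}\Big(4c_R+\sum_r\delta_r^2\Big).$$

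Finally, $\mathcal E_T\le2\|\bar x^{(T)}-u_J\|/\|u_J\|$ and $\|u_J\|\ge c_R/\gamma$. If $\Lambda\le c_R$, this proves (1), because $\Lambda^2/c_R^2\le\Lambda/c_R$. If $\Lambda>c_R$, then (1) holds because $\mathcal E_T^2\le4$. ∎

### A.2. Proof of Theorem 2

For later use, we treat the larger family

$$z_1=(\alpha,0),\qquad z_2=(\kappa\alpha,\beta),\qquad \alpha,\beta>0,\quad\kappa\ge1,\quad\nu:=\|z_2\|^2\le1 .$$

Here $x^*=(1/\alpha,0)$. Write $\bar x^{(\tau_r)}=(\xi_r,\zeta_r)$. In round $r$, agents 1 and 2 move by $P_rz_1$ and $Q_rz_2$, for some $P_r,Q_r>0$. Hence

$$\xi_R=\frac\alpha2\sum_{r\le R}(P_r+\kappa Q_r),\qquad\zeta_R=\frac\beta2\sum_{r\le R}Q_r,\qquad \mathcal E_T\ge\frac{\zeta_R}{\sqrt{\xi_R^2+\zeta_R^2}}. \tag{8}$$

Every local iterate $x$ has nonnegative coordinates, so its margins $s_j=\langle x,z_j\rangle$ satisfy $s_2\ge s_1\ge0$. We record two growth estimates.

(i) A step of either agent raises $s_1$ by at most $\eta g(s_1)$. By convexity, $e^{\eta g}\le1+(e^\eta-1)g$ for $g\in[0,1]$. So $e^{s_1}$ grows by at most $e^\eta-1\le\eta e^\eta$ per step. Averaging does not increase the maximum of $s_1$ over the agents. Therefore $s_1\le c_r+\eta$ up to time $\tau_r$.

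(ii) A step of agent 2 raises $s_2$ by $\eta\nu g(s_2)$. By (3), $e^{s_2}$ grows by at least $\eta\nu/2$ per step.

Apply both estimates to the margin $s_2$ of agent 2 at the end of round $r$:

$$\log\frac{\eta\nu H_r}2\le\kappa\alpha\xi_{r-1}+\beta\zeta_{r-1}+\nu Q_r\le\kappa(c_{r-1}+\eta)+\frac2\beta\zeta_r .$$

If $\delta_r\ge\log2$, then $\eta H_r=e^{c_r}-e^{c_{r-1}}\ge e^{c_r}/2$. Since $\zeta_R\ge\zeta_r$ and $\alpha\xi_R\le c_R+\eta$, we get, for $r\le R$,

$$\frac{\zeta_R}{\xi_R}\ge\frac{\alpha\beta}2\cdot\frac{c_r-\kappa(c_{r-1}+\eta)-\log(4/\nu)}{c_R+\eta}. \tag{9}$$

If $\delta_r<\log2$, the right side is negative, so (9) still holds.

Now take $\kappa=1$, $\alpha=1/\sqrt2$ and $\beta=\varepsilon\alpha$. By (8), $\zeta_R\le\varepsilon\xi_R$ and $\mathcal E_T\ge\zeta_R/(\sqrt2\,\xi_R)$. For $\varepsilon=1$ we have $\nu=1$, and (9) proves (a).

For (b), let $\vartheta=\beta\zeta_R$ and $\omega_r=\eta H_re^{-\alpha\xi_{r-1}}$. Estimates (i) and (ii), together with the concavity of $\log(1+\cdot)$, give

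$$\frac{P_r}2\le\log(1+e^\eta\omega_r)\le e^\eta\log(1+\omega_r),$$

$$\nu Q_r\ge\log\Big(1+\frac\nu2e^{-\vartheta}\omega_r\Big)\ge\frac\nu2\log(1+e^{-\vartheta}\omega_r).$$

The quantity $\log(1+e^{-\vartheta}\omega_r)$ is at least $\log(1+\omega_r)-\vartheta$, and also at least $e^{-\vartheta}\log(1+\omega_r)$. Hence

$$P_r\le2e^\eta\min\{2Q_r+\vartheta,\ 2e^\vartheta Q_r\}.$$

If $\varepsilon^{-2}=R$, the first bound and (8) give

$$\xi_R\le(1+4e^\eta)\zeta_R/\varepsilon+\tfrac12e^\eta R\varepsilon\zeta_R\le6e^\eta\zeta_R/\varepsilon .$$

If $\varepsilon^{-2}=c_R+\eta$, then $\vartheta\le\varepsilon^2\alpha\xi_R\le1$, and the second bound gives

$$\xi_R\le(1+4e^{1+\eta})\zeta_R/\varepsilon\le12e^\eta\zeta_R/\varepsilon .$$

In both cases $\mathcal E_T\ge\varepsilon e^{-\eta}/(12\sqrt2)\ge\varepsilon e^{-\eta}/17$. ∎

### A.3. Proof of Corollary 1

Since $c_r/\log\tau_r\to1$, condition (2) is equivalent to $\delta_r/c_r\to0$. As $c_r$ increases to infinity, this implies $\max_{r\le R}\delta_r=o(c_R)$. Hence $\sum_{r\le R}\delta_r^2=o(c_R^2)$, and Theorem 1 gives $\mathcal E_{\tau_R}\to0$.

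With independent sampling, the Borel–Cantelli lemma shows that almost surely Assumption 2 holds with $W=O(\log T)$ for all large horizons $T$. Then $\Lambda=O(\log\log T)=o(c_R)$, and the same argument applies.

If (2) fails, there is $\kappa'>1$ such that $c_r\ge\kappa'c_{r-1}$ for infinitely many $r$. Consider the linearly independent pairs $(z_1,z_2)$ in the open unit disc with $1<\langle z_1,z_2\rangle/\|z_1\|^2<\kappa'$. They form a nonempty open set. Up to an orthogonal transformation, each belongs to the family of Section A.2 with $\kappa<\kappa'$. Taking $R=r$ in (9) gives

$$\limsup_r\frac{\zeta_r}{\xi_r}\ge\frac{\alpha\beta}2\Big(1-\frac\kappa{\kappa'}\Big)>0 .$$

By (8), $\mathcal E_{\tau_r}\not\to0$. ∎

### A.4. Proof of Theorem 3

Let $b=c_R+\eta/2$, $\mathcal C=\mathcal C(c_R)$ and $d_t=\operatorname{dist}(\bar x^{(t)},\mathcal C)$. For $u\in\mathcal C$ and communication times $t\le t'$, Lemma 1 gives

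$$\|\bar x^{(t')}-u\|\le\|\bar x^{(t)}-u\|+1. \tag{10}$$

The next lemma, proved in Section A.6, shows that $d_t$ decreases geometrically until it is small.

**Lemma 3 (Contraction Lemma).** *If $K\ge n/\gamma^2$, then at every communication time $t$,*

$$d_t\le1+\frac1\gamma\max\Big\{\Gamma,\ b\exp\Big(-\frac{\gamma^2}{64n}\Big\lfloor\frac t{2h}\Big\rfloor\Big)\Big\}.$$

**Proof of Theorem 3(a).** The hypothesis gives $\lfloor K/2\rfloor\ge64n\gamma^{-2}\log(3/\gamma)$. By Lemma 3, $d_T\le1+\max\{\Gamma/\gamma,b/3\}$. Every sample satisfies $\langle\bar x^{(T)},z\rangle\ge b-d_T$, so $f(\bar x^{(T)})\le e^{d_T-b}$. The claim follows from $e^{-b}\le1/(\eta T)$. ∎

**Proof of Theorem 3(b).** Put $\Gamma'=\Gamma+\log(1+c_R)$ and

$$\theta=\frac\gamma{16n\eta h},\qquad \mathcal G_i(x)=\frac1m\sum_jg(\langle x,z_{ij}\rangle),\qquad \mathcal G=\frac1n\sum_i\mathcal G_i .$$

*Step 1: after a short time, little movement remains.* Let $t'$ be the last communication time not exceeding $128n\Gamma'h/\gamma^2$, a number smaller than $T/4$. Then $\lfloor t'/(2h)\rfloor\ge64n(\Gamma'-8)/\gamma^2$. Also $\log b\le\log(1+c_R)+\eta/2\le\Gamma'-8$. Lemma 3 therefore gives $d_{t'}\le1+\Gamma/\gamma$.

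Apply (10) with $u$ the projection of $\bar x^{(t')}$ onto $\mathcal C$. This gives $\|\bar x^{(T)}-\bar x^{(t')}\|\le2d_{t'}+1\le3\Gamma/\gamma$. By (4),

$$\sum_{t=t'}^{T-1}\sum_i\eta G_i^{(t)}\le\frac{3n\Gamma}{\gamma^2}. \tag{11}$$

*Step 2: some early round starts with $\mathcal G\le\theta$.* Consider a round of length $H$ that starts at a point $x$ with $\mathcal G(x)>\theta$. Let $A$ be the sum of $\eta G_i^{(t)}$ over its steps and agents. If $A<1$, all local iterates stay within distance 1 of $x$, and (3) gives $A\ge n\eta H\theta/e$. If $A\ge1$, the same inequality holds because $n\eta H\theta\le1$.

By (11), such rounds after $t'$ have total length at most $48e\,n\Gamma h/\gamma^3\le131n\Gamma h/\gamma^3$. Hence some communication time $t''\le259n\Gamma'h/\gamma^3\le T/2$ has $\mathcal G(\bar x^{(t'')})\le\theta$.

*Step 3: stable descent.* This step follows [12, 13]. If $\mathcal G(x)\le2\theta$, every sample has $g(\langle x,z\rangle)\le2nm\theta\le1/8$. All margins are then positive, so $\mathcal G(x)\le f(x)\le2\mathcal G(x)$. In particular, $f(\bar x^{(t'')})\le2\theta$.

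Consider a round of length $H$ from $x$ to $x^+$, with $f(x)\le2\theta$. Then $\eta H\mathcal G_i(x)\le2n\eta h\theta=\gamma/8$ for every $i$. By (3), $\mathcal G_i\le2\mathcal G_i(x)$ within distance $\gamma/4$ of $x$. By induction and (4), all local iterates stay within this distance, and so does $x^+$.

Each coefficient $g(\langle\cdot,z\rangle)$ therefore changes by a relative amount of at most $e^{\gamma/4}-1\le\gamma/3$ during the round. Moreover, $\|\nabla f(x)\|\ge\gamma\langle-\nabla f(x),x^*\rangle\ge\gamma\mathcal G(x)$. Thus

$$x^+=x-\eta H(\nabla f(x)+w),\qquad \|w\|\le\gamma\mathcal G(x)/3\le\|\nabla f(x)\|/3 .$$

On the segment from $x$ to $x^+$, (3) gives $\|\nabla^2f\|\le2\mathcal G(x)$. Since $\eta H\mathcal G(x)\le1/8$,

$$f(x^+)\le f(x)-\Big(\frac23-\frac{16}9\eta H\mathcal G(x)\Big)\eta H\|\nabla f(x)\|^2\le f(x)-\frac{\gamma^2\eta H}9f(x)^2 .$$

So $f(x^+)\le2\theta$ and $1/f(x^+)\ge1/f(x)+\gamma^2\eta H/9$. Summing over the rounds after $t''$ gives $1/f(\bar x^{(T)})\ge\gamma^2\eta T/18$. ∎

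### A.5. Proof of Theorem 4

(a) By symmetry, both samples have the same margin $s_r\ge0$ at time $\tau_r$. The argument for estimate (i) in Section A.2 shows that the owner of a sample ends each round with margin at most $c_R+\eta$ on it. The other agent leaves this margin unchanged. Hence $s_r\le(s_{r-1}+c_R+\eta)/2$, and so $s_R\le(1-2^{-R})(c_R+\eta)$. The claim follows from $f(\bar x^{(T)})=\ell(s_R)\ge e^{-s_R}/2$.

(b) Take unit vectors $z,z'$ with $\langle z,z'\rangle=-1/2$. Let one sample be $z'$ and the other $2m-1$ be $z$, so that $\gamma=1/2$. With $H_r=1$, the algorithm is GD on $f$, and $\bar x^{(R)}=qz+q'z'$ with coefficients that increase at every step. The first step alone gives $q\ge\eta/4$, whereas $q'\le\eta R/(2m)$. If $R\le m/4$, then $\langle\bar x^{(R)},z'\rangle=q'-q/2\le0$. This sample contributes at least $(\log2)/(2m)$ to $f$. ∎

### A.6. Proof of Lemmas

**Proof of Lemma 1.** Consider one local step from $x$ to $y$ with weights $p_j$. Write $s_j=\langle x,z_j\rangle$, $g_j=g(s_j)$ and $G=\sum_jp_jg_j\in(0,1)$. Since $\|y-x\|^2\le\eta^2G^2\le\eta^2G$,

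$$\begin{aligned}\|y-u\|^2&\le\|x-u\|^2-2\eta\sum_jp_jg_j\Big(c+\frac\eta2-s_j\Big)+\eta^2G\\&=\|x-u\|^2-2\eta\sum_jp_jg_j(c-s_j).\end{aligned}$$

By (3), $-s_j\ge\log g_j$. Since $\phi$ is convex, the last sum is at least $\sum_jp_j\phi(g_j)\ge\phi(G)$. Averaging over the agents, summing over $t$ and using $\Phi_t\le\hat\Phi_t$ proves the first inequality. The second follows from $\phi\ge-e^{-c-1}$ and $2/e<1$. ∎

**Proof of Lemma 2.** Let $v=c-s-2\lambda-\log(B/\rho)$. If $v\le0$, Lemma 1 already gives the claim. Otherwise set $k=W\lceil2m\lambda e^{s+\lambda}/\eta\rceil$. Then

$$\eta nk\le B\lambda e^{s+\lambda}\le Be^{s+2\lambda}<\rho e^c=\eta(t_1-t_0), \tag{12}$$

so the first $k$ steps lie in the interval. Let $A=\sum_{t=t_0}^{t_0+k-1}\sum_i\eta G_i^{(t)}$.

We claim that $A\ge\lambda$. Suppose not. Communication does not increase $\max_i\langle x_i^{(t)},z\rangle$, so by (4) this maximum stays at most $s+\lambda$ during the $k$ steps. By Assumption 2 and (3), the sample $z$ then contributes at least $\eta e^{-s-\lambda}/(2m)$ to $A$ in each of the $k/W$ disjoint windows. The choice of $k$ gives $A\ge\lambda$, a contradiction.

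Jensen's inequality over the $nk$ terms, together with (12), now yields

$$\sum_{t=t_0}^{t_0+k-1}\sum_i\eta\,\phi(G_i^{(t)})\ge A\Big(c+\log\frac A{\eta nk}\Big)\ge A\,(c-s-\lambda-\log B)\ge\lambda v .$$

The remaining steps contribute at least $-n\rho/e$, because $\phi\ge-e^{-c-1}$. Substituting both bounds into Lemma 1 completes the proof. ∎

**Proof of Lemma 3.** At a communication time $t$, let $s=\max\{0,\min_{z\in\mathcal Z}\langle\bar x^{(t)},z\rangle\}$. We first show that

$$\gamma d_t\le\max\{b-s,0\}+1. \tag{13}$$

If all margins are nonnegative, then $\bar x^{(t)}+\max\{b-s,0\}x^*\in\mathcal C$, which gives (13). Otherwise $s=0$, and (10) with $u=bx^*$, applied from time 0, gives $d_t\le b/\gamma+1$.

Now fix $t$ and let $J=\lfloor t/(2h)\rfloor$. Since every round has length at most $h$, there are communication times $0=t_0<\dots<t_J\le t$ whose gaps lie in $[h,2h)$. If $\gamma d_{t_k}\le\Gamma$ for some $k$, then (10) gives $d_t\le1+\Gamma/\gamma$, and we are done.

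Otherwise, fix $k<J$, put $D=\gamma d_{t_k}>\Gamma$, and define $s$ as above at time $t_k$. Apply Lemma 2 on $[t_k,t_{k+1}]$ with $c=c_R$, with $\lambda=D/8\ge1$, and with $u$ the projection of $\bar x^{(t_k)}$ onto $\mathcal C$. Since $\eta T\ge\gamma mK\ge1$, we have $1/(2K)\le\rho\le\min\{1,2/K\}$. By (13),

$$c_R-s-\log(B/\rho)\ge D-1-\eta/2-\log(2BK)\ge D/2 .$$

Using $K\ge n$ and $D\ge8$, we conclude that

$$d_{t_{k+1}}^2\le d_{t_k}^2-\frac{D^2}{16n}+\frac2K\le\Big(1-\frac{\gamma^2}{32n}\Big)d_{t_k}^2 .$$

Iterating from $d_0=b/\gamma$, and then applying (10) between $t_J$ and $t$, proves the lemma. ∎
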